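\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage[parfill]{parskip}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{palatino}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ber}{\text{Ber}}

\title{A sharp lower bound on the mean absolute deviation of an independent sum: the symmetrization constant is $3/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We prove that attaching random signs to the terms of a sum of independent, real-valued, mean-zero random variables increases its mean absolute deviation by a factor of at most $3/2$, and that $3/2$ is best possible. The classical symmetrization inequality gives the factor $2$. The result extends to Hilbert spaces and to all subspaces of $L_1$, whereas $2$ is optimal for general normed spaces.
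\end{abstract}

\noindent\emph{Keywords}: lower bounds; mean absolute deviation; symmetrization; best constants; Rademacher sums

\section{Prologue, related work and main result}

Throughout, $X_1,\ldots,X_n$ are independent random variables of mean zero and $\eps_1,\ldots,\eps_n$ are independent uniform signs, independent of everything else. We put
\[ S=\sum_{i=1}^n X_i \qquad\text{and}\qquad \widetilde S=\sum_{i=1}^n \eps_iX_i . \]
This note is about lower bounds on $\E|S|$. Pelekis and Ramon \cite{PR} showed how to turn such a bound into a lower bound on the probability of exceeding the mean. They treated the binomial law, using an estimate of Berend and Kontorovich \cite{Berend}, and the hypergeometric law was later treated in \cite{AP}. They also asked for a sharp lower estimate on the mean absolute deviation when the summands are Bernoulli variables with different means.

The standard tool for summands of arbitrary shape is the \emph{symmetrization inequality}
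\begin{equation}\label{classical}
\frac12\cdot\E|\widetilde S|\;\le\;\E|S|\;\le\;2\cdot\E|\widetilde S| ,
\end{equation}
which holds in every Banach space (see \cite[Lemma 6.3]{LT}). It underlies the use of Rademacher averages in empirical process theory and machine learning. It is also the usual way of passing from symmetric summands, for which the best constants in the Khintchine and Marcinkiewicz--Zygmund inequalities are known \cite{Szarek,Haagerup,Ferger}, to general ones. Sharp lower bounds on $\E|S|$ that avoid symmetrization have been found in particular settings. Klass \cite{Klass} compares $\E|S|$ with his $K$-function, Mattner \cite{Mattner} compares it with $\E|X_1|$ for identically distributed summands, and Zhou \cite{Zhou} bounds an integrated version for weighted Bernoulli sums. As far as we know, the best constant in the left half of (\ref{classical}) has not been determined for real summands.

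Rare events show what to expect. Let $X_i=a_i(B_i-r)$, where the $B_i\sim\Ber(r)$ are independent. As $r\to0$,
\begin{equation}\label{rare}
\frac{\E|S|}{r}\to\sum_i|a_i|+\Big|\sum_i a_i\Big| \qquad\text{and}\qquad
\frac{\E|\widetilde S|}{r}\to\sum_i|a_i|+\E\Big|\sum_i\eps_ia_i\Big| .
\end{equation}
Taking all $a_i=1$ and $n$ large shows that the right half of (\ref{classical}) is sharp on the real line. The left half is not. Our main result gives its sharp form.

\begin{theorem}\label{main}
Let $X_1,\ldots,X_n$ be independent, integrable, real-valued random variables of mean zero. Then
\[ \E|S|\;\ge\;\frac23\cdot\E|\widetilde S| . \]
The constant $2/3$ is best possible, already for a sum of two centered Bernoulli variables.
\end{theorem}

\begin{corollary}\label{vector}
Let $X_1,\ldots,X_n$ be independent, Bochner integrable and of mean zero, with values in a Banach space that is isometric to a subspace of $L_1$. Then $\E\|S\|\ge\frac23\,\E\|\widetilde S\|$. No constant larger than $1/2$ is valid in all finite-dimensional normed spaces.
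\end{corollary}

The hypothesis covers Hilbert spaces, the spaces $L_q$ for $1\le q\le2$, and all two-dimensional normed spaces (see \cite{KK}).

The difficulty in Theorem \ref{main} is that it has many near-extremal cases. By (\ref{rare}), equality is approached whenever $a_2,\ldots,a_n>0$ and $a_1=-(a_2+\cdots+a_n)$, so the proof must be lossless on all of these. We dominate $\widetilde S$ by the sum of a lazy random walk and an independent Rademacher sum, and estimate the contribution of the latter by studying its signs two at a time. Three ingredients are borrowed: the Fourier formula for the first absolute moment \cite{vBE}, the passage to the modulus of the characteristic function as in \cite{Haagerup}, and the comparison with lazy walks, familiar from Littlewood--Offord theory \cite{KKS}.

Section \ref{proof} contains the proof of Theorem \ref{main}. In Section \ref{remarks} we prove Corollary \ref{vector} and return to Bernoulli sums.

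\section{Proof of Theorem \ref{main}}\label{proof}

The theorem reduces to two-valued summands, so in the lemmata below we assume that
\[ X_i=\pm d_i(B_i-r_i),\qquad B_i\sim\Ber(r_i),\quad d_i>0,\quad 0<r_i\le\tfrac12 , \]
where the sign is deterministic and may depend on $i$. Set
\[ \rho_i=r_i(1-r_i)\qquad\text{and}\qquad \alpha_i=\frac{\rho_id_i}{1-\rho_i} . \]
Then $\rho_i\le\frac14$, $3\alpha_i\le d_i$ and $\E|X_i|=2\rho_id_i$. We label the variables so that $\alpha_1=\max_i\alpha_i$. Let $J_1,\ldots,J_n$ be independent, where $J_i$ equals each of $\pm d_i$ with probability $\rho_i/2$ and equals $0$ otherwise. Define
\[ J=\sum_iJ_i,\qquad A=\sum_i\alpha_i\eps_i,\qquad f(s)=\E\left[(s-|J|)_+\right]\quad (s\ge0). \]
The function $f$ is convex and $1$-Lipschitz, with $f(0)=0$ and $0<f(s)<s$ for $s>0$. Recall that a symmetric random variable $Y$ satisfies
\begin{equation}\label{sym}
\E|y+Y|=\E\max\{|y|,|Y|\}\qquad\text{for all real } y .
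\end{equation}

\begin{lemma}\label{domination}
We have $\E|\widetilde S|\le\E|J|+\E f(|A|)$.
\end{lemma}
\begin{proof}
Fix $i$, drop the index, and put $\mu=\rho d$. The variable $|X|$ equals $rd$ with probability $1-r$ and $(1-r)d$ with probability $r$. Hence, for $y\ge0$,
\[ \E(|X|-y)_+=\max\{2\mu-y,\ \mu-ry,\ 0\} . \]
By Jensen's inequality, $Y=J_i+\alpha_i\eps_i$ satisfies
\[ \E(|Y|-y)_+\ge(1-\rho)(\alpha-y)_++\rho(d-y)_+\ge\max\{2\mu-y,\ \mu-\rho y,\ 0\} . \]
Since $\rho\le r$, it follows from (\ref{sym}) that $\E|y+\eps X|\le\E|y+Y|$ for all real $y$. Replacing the summands one at a time gives $\E|\widetilde S|\le\E|J+A|$, and this equals $\E|J|+\E f(|A|)$ by (\ref{sym}).
\end{proof}

To compare $J$ with $S$ we use characteristic functions. For a bounded function $g$ that is $O(t^2)$ at the origin, write
\[ \langle g\rangle=\frac2\pi\int_0^\infty\frac{g(t)}{t^2}\,dt . \]
Then $\langle1-\cos st\rangle=|s|$ and $\langle g(2t)\rangle=2\langle g(t)\rangle$. Define the following functions of $t$:
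\[ u_i=\rho_i(1-\cos d_it)\in[0,\tfrac12],\qquad z_i=\frac{u_i}{1-u_i},\qquad \phi=\prod_i(1-u_i),\qquad \psi=\prod_i\sqrt{1-2u_i}. \]
Finally, put $D=\langle\phi-\psi\rangle$.

\begin{lemma}\label{fourier} The following hold.
\begin{enumerate}
\item[(a)] $\E|J|=\langle1-\phi\rangle$ and $\E|S|\ge\E|J|+D$.
\item[(b)] $f(s)=\langle(1-\cos st)\phi\rangle$, and $f(Ns)\le N^2f(s)$ for every positive integer $N$.
\item[(c)] $\phi-\psi\ge\frac12z_i^2\phi$ for every $i$.
\end{enumerate}
\end{lemma}
\begin{proof}
Every integrable $Y$ satisfies $\E|Y|=\langle1-\E\cos tY\rangle$. Here $\phi=\E e^{itJ}$ and $\psi=|\E e^{itS}|$, which gives (a). For (b), note that $f(s)=\E|s+J|-\E|J|$ by (\ref{sym}), that $\phi\ge0$, and that $1-\cos Nx\le N^2(1-\cos x)$. Part (c) follows from $\psi/\phi=\prod_j\sqrt{1-z_j^2}$.
\end{proof}

It remains to bound $\E f(|A|)$. The next lemma extends the elementary inequality $\E|A|\le\max\{\alpha_1,\frac12\sum_i\alpha_i\}$ to a class of non-linear functions. Its proof does not use the special form of the $\alpha_i$.

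\begin{lemma}\label{pairs}
Let $k:[0,\infty)\to[0,\infty)$ be continuous and concave, with $k(0)=0$, and suppose that $s\,k(s)$ is convex. Let $\gamma_1,\ldots,\gamma_n$ be positive numbers with $\gamma_1=\max_i\gamma_i$. Assume that $k(4\alpha_1)\le\gamma_1$ and that
\begin{equation}\label{growth}
k(p\alpha_j)\le\gamma_j\cdot\frac{p^2}{3p-2}\qquad\text{for all } j\ge2 \text{ and } p\ge2 .
\end{equation}
Then
\[ \E\left[|A|\,k(|A|)\right]\le\max\Big\{\alpha_1\gamma_1,\ \frac12\sum_i\alpha_i\gamma_i\Big\} . \]
\end{lemma}
\begin{proof}
The function $k$ is non-decreasing and subadditive. The case $n=1$ is clear, so let $n\ge2$. Let $K$ be the odd extension of $k$, and put $\theta_i=\E[\eps_iK(A)]/\gamma_i\ge0$. The quantity to be bounded is $\sum_i\alpha_i\gamma_i\theta_i$. We claim that
\begin{equation}\label{claim}
\theta_j\le\tfrac12\qquad\text{and}\qquad\theta_1+\theta_j\le1\qquad\text{for all } j\ge2 .
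\end{equation}
The lemma follows from the claim. This is immediate if $\theta_1\le\frac12$, and otherwise
\[ \sum_i\alpha_i\gamma_i\theta_i\le(2\theta_1-1)\cdot\alpha_1\gamma_1+(2-2\theta_1)\cdot\frac12\sum_i\alpha_i\gamma_i , \]
which is a convex combination of the two terms in the maximum.

To prove (\ref{claim}), fix $j$, rescale so that $\alpha_j=1$, and write $x=\alpha_1\ge1$. By symmetry we may condition on $\eps_1=1$. Condition also on $w=|\sum_{i\ne1,j}\alpha_i\eps_i|$, and put $p=x+1-w$ and $p'=x+1+w$. Then $A$ takes the values $p-2,\,p,\,p'-2,\,p'$ with equal weights. Set
\[ \delta(s)=\frac{K(s)-K(s-2)}2\qquad\text{and}\qquad \Phi(s)=\frac{K(s)}{\gamma_1}+\delta(s)\Big(\frac1{\gamma_j}-\frac1{\gamma_1}\Big) . \]
Averaging over $w$, we have
\[ \theta_j=\frac{\E[\delta(p)+\delta(p')]}{2\gamma_j}\qquad\text{and}\qquad\theta_1+\theta_j=\frac{\E[\Phi(p)+\Phi(p')]}2 . \]
Since $p+p'\ge4$, the intervals $[-p,2-p]$ and $[p'-2,p']$ have disjoint interiors. The derivative $K'(s)$ is even and non-increasing in $|s|$, so the total increment of $K$ over these intervals is at most $K(2)-K(-2)$. Thus
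\begin{equation}\label{deltas}
\delta(p)+\delta(p')\le k(2)\le\gamma_j ,
\end{equation}
which proves the first half of (\ref{claim}). For the second half we show that $\Phi(p)+\Phi(p')\le2$.

Suppose first that $p\le2$. Then
\[ K(p)+K(p')\le k(2)+k(2x+2)\le\gamma_j+\gamma_1 . \]
This follows from monotonicity if $p\ge0$ and from subadditivity if $p<0$. Together with (\ref{deltas}), it gives $\Phi(p)+\Phi(p')\le2$.

Suppose now that $p>2$. Then $p$ and $p'$ both lie in $(2,2x)$, and it suffices to show that $\Phi(s)\le1$ on this interval. With $P=k(s)$ and $\delta=\delta(s)$, this inequality is equivalent to
\begin{equation}\label{goal}
\delta(P-\gamma_j)\le(\gamma_1-P)(\gamma_j-\delta) .
\end{equation}
Concavity gives $\delta\le P/s$. Convexity of $y\,k(y)$ at the points $s-2<s<2s$ gives
\[ (s+2)P\le(s-2)(P-2\delta)+4k(2s) . \]
Since $k(2s)\le k(4x)\le\gamma_1$, it follows that $\gamma_1-P\ge\frac12\delta(s-2)$. Finally, (\ref{growth}) implies that $P/s\le\gamma_j$, and it can be rewritten as
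\[ 2(P-\gamma_j)\le(s-2)(\gamma_j-P/s). \]
Therefore $(\gamma_1-P)(\gamma_j-\delta)\ge\frac12\delta(s-2)(\gamma_j-P/s)\ge\delta(P-\gamma_j)$, which is (\ref{goal}).
\end{proof}

The function $f(s)/s$ need not be concave, so Lemma \ref{pairs} does not apply to it directly. We pass to a concave majorant, at the price of an additive constant. Put
\[ \kappa_i=\frac{f(3\alpha_i)}{3\alpha_i}\in(0,1)\qquad\text{and}\qquad\lambda=\frac{\alpha_1(1-\kappa_1)}8 . \]

\begin{lemma}\label{drift}
We have
\[ \E f(|A|)\le\max\Big\{\alpha_1\kappa_1+3\lambda,\ \frac12\sum_i\alpha_i\kappa_i+2\lambda\Big\} . \]
\end{lemma}
\begin{proof}
Let $g(s)=(f(s)-\lambda)_+/s$, with $g(0)=0$, and let $k$ be the least concave majorant of $g$ on $[0,\infty)$. Since $0\le g(s)\le\min\{1,s/\lambda\}$, the function $k$ is continuous and $k(0)=0$. Moreover,
\begin{equation}\label{major}
f(s)\le\lambda+s\,k(s) .
\end{equation}
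We check that $F(s)=s\,k(s)$ is convex. Near a point where $k>g$, the function $k$ is affine and non-decreasing, so $F$ is convex there. At a point where $k=g$, the convex function $(f-\lambda)_+$ touches $F$ from below. Hence the continuous function $F$ has a local supporting line at every $s>0$, and so it is convex.

We next show that
\begin{equation}\label{needed}
k(p\alpha_j)\le\kappa_j\cdot\frac{p^2}{3p-2}\quad(p\ge2)\qquad\text{and}\qquad k(4\alpha_j)\le\kappa_j+\frac{1-\kappa_j}4
\end{equation}
for every $j$. Since $s-f(s)=\E\min\{s,|J|\}$ is non-decreasing, we have $\lambda\ge\alpha_j(1-\kappa_j)/8$. Rescale so that $\alpha_j=1$ and write $\kappa=\kappa_j$. Then $\lambda\ge(1-\kappa)/8$ and $f(3)=3\kappa$. By Lemma \ref{fourier}(b), $f(3N)\le3N^2\kappa$ for all positive integers $N$. Linear interpolation then gives
\begin{equation}\label{interp}
f(s)\le\kappa s\ \text{ on }[0,3],\qquad f(s)\le\kappa(3s-6)\ \text{ on }[3,6],\qquad f(s)\le\kappa\Big(\frac{s^2}3+\frac34\Big)\ \text{ for } s\ge0 .
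\end{equation}
If $\ell$ is a non-negative affine function on $[0,\infty)$ with $f(s)\le\lambda+s\,\ell(s)$ for all $s\ge0$, then $k\le\ell$. We choose $\ell$ according to the size of $\kappa$.

\emph{Case 1: $\kappa\ge1/4$.} Let $b=\min\{\kappa/4,(1-\kappa)/8\}$. We claim that $f(s)-\kappa s\le b(s-1)^2$. This is clear for $s\le3$. For $s\ge3$, the Lipschitz property gives
\[ f(s)-\kappa s\le(1-\kappa)(s-3)\le\tfrac{1-\kappa}8(s-1)^2 . \]
On $[3,6]$ we also have $f(s)-\kappa s\le2\kappa(s-3)\le\frac\kappa4(s-1)^2$. For $s\ge6$ we have $f(s)\le12\kappa+(s-6)\le\kappa(4s-12)$, and so $f(s)-\kappa s\le3\kappa(s-4)\le\frac\kappa4(s-1)^2$. This proves the claim. Since $b\le\lambda$, we may take $\ell(s)=\kappa+b(s-2)$. Both parts of (\ref{needed}) follow, the first because $(p+2)(3p-2)\le4p^2$.

\emph{Case 2: $1/7\le\kappa<1/4$.} Here $\lambda\ge\frac38\kappa$, and we may take $\ell(s)=\frac8{25}\kappa(s+1)$. Indeed, on $[0,3]$ we have $s-\frac8{25}s(s+1)\le\frac{289}{800}<\frac38$. On $[3,21]$ we have $\frac{s^2}3+\frac34\le\frac8{25}s(s+1)+\frac38$, because $s(24-s)\ge63$. For $s\ge21$ we have $\ell(s)\ge1$. The first part of (\ref{needed}) follows from $8(p+1)(3p-2)\le25p^2$.

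\emph{Case 3: $\kappa<1/7$.} Here $\lambda\ge\frac34\kappa$, so by (\ref{interp}) we may take $\ell(s)=\kappa s/3$. This gives the first part of (\ref{needed}).

In Cases 2 and 3 the second part of (\ref{needed}) follows from the first, since $k(4)\le\frac85\kappa\le\kappa+\frac{1-\kappa}4$.

Now apply Lemma \ref{pairs} with $\gamma_1=\kappa_1+(1-\kappa_1)/4$ and $\gamma_j=\kappa_j$ for $j\ge2$. We have $\gamma_j\le\gamma_1$ because $f(s)/s$ is non-decreasing. Since $\alpha_1\gamma_1=\alpha_1\kappa_1+2\lambda$, the result follows from (\ref{major}).
\end{proof}

The last lemma bounds the two terms of this maximum. The gain $D$ from Lemma \ref{fourier}(a) is needed to absorb $\lambda$.

\begin{lemma}\label{budget} We have
\[ \text{(a)}\quad \alpha_1\kappa_1+3\lambda\le\tfrac12\,\E|X_1|+D\qquad\text{and}\qquad\text{(b)}\quad\sum_i\alpha_i\kappa_i+4\lambda\le\E|J|+3D . \]
\end{lemma}
\begin{proof}
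Since $3\alpha_i\le d_i$ and $f(s)/s$ is non-decreasing, Lemma \ref{fourier}(b) gives
\begin{equation}\label{costs}
\alpha_i=\frac{\langle u_i\rangle}{1-\rho_i}\qquad\text{and}\qquad\alpha_i\kappa_i\le\frac{\alpha_if(d_i)}{d_i}=\frac{\langle u_i\phi\rangle}{1-\rho_i} .
\end{equation}
Put $v_i=\frac{\rho_i}{1-\rho_i}u_i\le\frac13u_i$ and $\phi_i=\prod_{j\ne i}(1-u_j)$. The double-angle formula gives
\begin{equation}\label{double}
\frac{u_i(1-u_i)}{1-\rho_i}=u_i+\frac12v_i(2t)-v_i(t)\qquad\text{and}\qquad v_i(2t)\le4v_i(t).
\end{equation}
Functions written without an argument are evaluated at $t$. We abbreviate $u_1$ to $u$.

(a) By (\ref{double}), $\langle u(1-u)\rangle/(1-\rho_1)=\langle u\rangle=\frac12\E|X_1|$. Also $\alpha_1\kappa_1+3\lambda=\frac58\alpha_1\kappa_1+\frac38\alpha_1$. By (\ref{costs}), it is therefore enough to show that
\[ \frac u{1-\rho_1}\Big(\frac58\phi+\frac38-(1-u)\Big)\le\phi-\psi . \]
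The bracket equals $\frac38u\phi_1+(u-\frac58)(1-\phi_1)$, which is at most $\frac38u\phi_1$. So the left side is at most $\frac12u^2\phi_1\le\frac12z_1^2\phi$, and Lemma \ref{fourier}(c) applies.

(b) Since $4\lambda=\frac12(\alpha_1-\alpha_1\kappa_1)$, it follows from (\ref{costs}) that
\begin{equation}\label{start}
\sum_i\alpha_i\kappa_i+4\lambda\le\Big\langle\sum_i\frac{u_i\phi}{1-\rho_i}+\frac23u(1-\phi)\Big\rangle .
\end{equation}
We shall bound the integrand by $1-\phi+3(\phi-\psi)$ plus a function whose integral vanishes. That function is $\frac12G(2t)-G(t)$, where
\[ G(t)=\frac23\Big(1-\prod_i\big(1-\tfrac32v_i(t)\big)\Big) . \]
Fix $t$. Let $\xi_i\sim\Ber(u_i)$ be independent and let $N=\sum_i\xi_i$, so that $\Prob[N=0]=\phi$ and $\Prob[N=1]=\sum_iu_i\phi_i$.

First, put $y_i=\frac32v_i(2t)\le2u_i\le1$. A product of non-negative, non-increasing affine functions is convex, so
\[ 1-\prod_i(1-y_i)=\sum_iy_i\int_0^1\prod_{j\ne i}(1-sy_j)\,ds\ge\sum_iy_i\prod_{j\ne i}\Big(1-\frac{y_j}2\Big)\ge\sum_iy_i\phi_i . \]
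In other words, $\sum_iv_i(2t)\phi_i\le G(2t)$.

Second, put $\pi_i=\frac{3\rho_i}{2(1-\rho_i)}\le\frac12$, so that $G(t)=\frac23\E[1-\prod_i(1-\pi_i\xi_i)]$. The event $\{N=1\}$ contributes exactly $\sum_iv_i\phi_i$ to this expression. Hence
\[ G(t)-\sum_iv_i\phi_i\le\frac23\,\E\big[(1-2^{-N})\mathbf 1_{\{N\ge2\}}\big] . \]
Combining these two estimates with (\ref{double}), we obtain
\[ \sum_i\frac{u_i\phi}{1-\rho_i}\le1-\phi+\frac12G(2t)-G(t)-\E\,\omega(N),\qquad\text{where }\ \omega(l)=\frac{1+2^{1-l}}3\,\mathbf 1_{\{l\ge2\}} . \]
In view of (\ref{start}) and Lemma \ref{fourier}(a), it remains to prove that
\begin{equation}\label{last}
\frac23u(1-\phi)\le\E\,\omega(N)+3(\phi-\psi) .
\end{equation}
Let $q_l=\Prob[N-\xi_1=l]$. Then $1-\phi=uq_0+\sum_{l\ge1}q_l$, and therefore
\[ \E\,\omega(N)-\frac23u(1-\phi)=-\frac23u^2q_0+\sum_{l\ge1}q_l\Big(u\,\omega(l+1)+(1-u)\,\omega(l)-\frac23u\Big) . \]
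Recall that $u\le\frac12$. The last bracket equals $-\frac16u$ for $l=1$, is at least $\frac14(1-u)$ for $l=2$, and is non-negative for $l\ge3$. Put $z=\max_iz_i$ and $T=\sum_{i\ge2}z_i$. Then
\[ \phi=(1-u)q_0,\qquad q_1=q_0T,\qquad q_2\ge\tfrac12q_0(T^2-zT) . \]
By Lemma \ref{fourier}(c), the right side of (\ref{last}) minus its left side is at least
\[ \phi\cdot\Big(-\frac23z^2-\frac16zT+\frac18(T^2-zT)+\frac32z^2\Big)=\frac\phi{24}\left(3T^2-7zT+20z^2\right)\ge0 . \qedhere \]
\end{proof}

We can now put the pieces together.

\begin{proof}[Proof of Theorem \ref{main}]
Every law of mean zero is a mixture of laws of mean zero that are supported on at most two points (see, for example, \cite{Pinelis}). Both sides of the inequality are linear in the law of each $X_i$. After discarding summands that vanish identically, we may therefore assume that the $X_i$ have the form considered above. Lemmata \ref{domination}, \ref{drift} and \ref{budget} give
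\[ \E|\widetilde S|\le\E|J|+D+\frac12\max\big\{\E|X_1|,\ \E|J|+D\big\} . \]
We have $\E|J|+D\le\E|S|$ by Lemma \ref{fourier}(a), and $\E|X_1|\le\E|S|$ by Jensen's inequality. Hence $\E|\widetilde S|\le\frac32\E|S|$.

To see that the constant is best possible, let $X_1$ and $X_2$ be centered Bernoulli variables with parameters $r$ and $1-r$, where $r\le\frac12$. Then
\[ \E|S|=2r(1-r)\qquad\text{and}\qquad\E|\widetilde S|=\E\max\{|X_1|,|X_2|\}=r(1-r)(3-2r) . \]
The ratio $\E|\widetilde S|/\E|S|$ equals $\frac32-r$, and we let $r\to0$.
\end{proof}

\section{Concluding remarks}\label{remarks}

We first deduce the vector-valued statement.

\begin{proof}[Proof of Corollary \ref{vector}]
By approximation we may assume that each $X_i$ takes finitely many values in $L_1(\nu)$. For $\nu$-almost every $s$, the real random variables $X_i(s)$ are independent and have mean zero. Apply Theorem \ref{main} to them and integrate over $s$.

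For the second statement let $n$ be even, let $\mathcal B=\{\eta\in\{-1,1\}^n:\sum_i\eta_i=0\}$, and let $e_i=(\eta_i)_{\eta\in\mathcal B}\in\ell_\infty(\mathcal B)$. Then
\[ \|e_i\|=1,\qquad\sum_ie_i=0,\qquad\Big\|\sum_i\eps_ie_i\Big\|=n-\Big|\sum_i\eps_i\Big| . \]
Take $X_i=(B_i-r)e_i$ with independent $B_i\sim\Ber(r)$. Then $S=\sum_iB_ie_i$, so $\E\|S\|\le nr$. The outcomes with at most one success give
\[ \E\|\widetilde S\|\ge(1-r)^nr(n-\sqrt n)+nr(1-r)^{n-1}(1-nr) . \]
Letting $r\to0$ and then $n\to\infty$ shows that $\E\|\widetilde S\|/\E\|S\|$ comes arbitrarily close to $2$.
\end{proof}

Theorem \ref{main} is sharp within the class of heterogeneous Bernoulli sums considered in \cite{PR}. If one prefers a bound in terms of the variance, then Lemma \ref{fourier} already provides the best one. Let $W$ be a sum of independent Bernoulli variables with $\text{Var}(W)=v$. All $d_i$ equal $1$, so $\psi\le e^{-v(1-\cos t)}$ and
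\[ \E\big|W-\E W\big|\ge\big\langle1-e^{-v(1-\cos t)}\big\rangle=\E|P-P'| , \]
where $P$ and $P'$ are independent Poisson variables of mean $v/2$. For each $v$, equality is approached as $n\to\infty$ by taking $n$ summands with parameter $r$ and $n$ with parameter $1-r$, where $2nr(1-r)=v$. Differences of Poisson variables play a similar extremal role in the work of Klass \cite{Klass}.

Finally, we have not determined the best constant in Theorem \ref{main} for identically distributed summands. Three centered $\Ber(1/3)$ variables give $\E|\widetilde S|=\frac98\E|S|$, so that constant lies between $2/3$ and $8/9$. It would also be interesting to find the analogue of Theorem \ref{main} for moments of order $1<p<2$.

\end{document}
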